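\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Ng}{N^{\mathrm{gen}}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Takagi factorization under finite perturbations]
{Takagi factorization under finite perturbations and\\
counting the degeneracies that persist}
\author{Claude}
\date{Autonomous unpublished manuscript}

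\begin{abstract}
We study complex symmetric $n\times n$ matrix functions on a rectangle, and ask
how many coalescings of singular values must remain after a perturbation of size
$\delta$. Size is measured uniformly in the spectral norm, with no constraint on
derivatives. For smooth functions bounded by $1$ together with their first
derivatives, $n\ge2$ and $\delta$ small, the worst case has exact order
$\delta^{-2}\min(n,\delta^{-1})$, and so is bounded independently of $n$. For the
Gaussian functions in which Dieci, Papini and Pugliese observed about $n^2$
coalescings, we prove that the mean has exact order $n^{-1/2}\delta^{-5}$ when
$n^{-1/2}\le\delta\le cn^{-1/6}$. With probability tending to one, the distance
from such a Gaussian function to those with a continuous Takagi factorization has
exact order $n^{-1/6}(\log n)^{2/3}$.
\end{abstract}

\maketitle

\section{Introduction. Degeneracies under finite perturbations.}

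Every matrix $A=A^T\in\C^{n\times n}$ has a Takagi factorization $A=USU^T$, in
which $U$ is unitary and the diagonal matrix $S$ holds the singular values
$\sigma_1\ge\dots\ge\sigma_n\ge0$. When $A$ depends on parameters, multiple or zero
singular values can prevent a continuous choice of $U$. For the role of degenerate
singular values in quantum optics, see \cite{PP}.

Dieci, Papini and Pugliese \cite{DPP} showed that both kinds of degeneracy have
codimension two, and that they are revealed by sign changes of the columns of $U$
along loops. They also counted degeneracies numerically on
$\Omega=[0,2\pi]\times[0,\pi]$ for the functions
\begin{equation}\label{trig}
A(x,y)=A_1\cos x+A_2\sin x+A_3\cos y+A_4\sin y .
\end{equation}
In their experiments the $A_k$ are independent samples from the ensemble
$\mathcal G$ of complex symmetric matrices with density proportional to
$\exp(-\|A\|_F^2/2)$; we call \eqref{trig} \emph{Gaussian} in this case. They found
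a number of coalescings growing like $n^2$.

A generic coalescing survives all sufficiently small perturbations. Our purpose is
to find out how far this persistence extends when the size of the perturbation is
prescribed. All matrix functions below are continuous and complex symmetric,
$\|\cdot\|$ is the spectral norm, and $\|A\|_\infty=\max_\Omega\|A\|$. Set
\begin{align*}
N(B)&=\#\{(p,j):\ p\in\Omega,\ 1\le j<n,\ \sigma_j(B(p))=\sigma_{j+1}(B(p))\},\\
N_\delta(A)&=\min\{N(B):\ \|B-A\|_\infty<\delta\}.
\end{align*}
Let $\Ng_\delta(A)\ge N_\delta(A)$ be the same minimum restricted to
\emph{generic} $B$, that is, smooth functions all of whose degeneracies are conical
(see Section \ref{sec:loops}). Both minima are upper semicontinuous in $A$. We prove
lower bounds for $N_\delta$ and upper bounds for $\Ng_\delta$. Thus our upper bounds
gain nothing from merging many coalescings into one nongeneric point.

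Here and below, $c$ and $C$ are positive absolute constants, and $a\asymp b$ means
$cb\le a\le Cb$. There are three results.
\begin{itemize}
\item[(i)] Among smooth $A$ with $\|A\|,\|A_x\|,\|A_y\|\le1$, and for $n\ge2$ and
$\delta\le c$, the largest value of $N_\delta(A)$ is
$\asymp\delta^{-2}\min(n,\delta^{-1})$. For $n\ge1/\delta$ this order is reached by
an explicit function of the form \eqref{trig}.
\item[(ii)] For Gaussian $A$ and $n^{-1/2}\le\delta\le cn^{-1/6}$, we have
$\E N_\delta(A)\asymp n^{-1/2}\delta^{-5}$. The quadratic growth therefore withstands
perturbations of order $n^{-1/2}$, and of no larger order.
\item[(iii)] For Gaussian $A$, with probability tending to one, a perturbation of
order $n^{-1/6}(\log n)^{2/3}$ is necessary and sufficient to obtain a continuous
Takagi factorization on $\Omega$. For comparison, $\|A\|_\infty$ is of order
$\sqrt n$.
\end{itemize}

The earlier counts known to us concern the unperturbed function. In the real
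symmetric case, the density of degeneracies was studied in \cite{WA}, their exact
mean number was found in \cite{BKL}, and the optimal bound $\binom{n+1}3$ for generic
linear families is in \cite{San}. Zero modes of chiral Gaussian fields are counted in
\cite{Chi}. For complex Hermitian functions of two parameters, arbitrarily small
perturbations separate all eigenvalues (see \cite{Jac}), so our question is trivial
there. A general notion of intersections that survive finite perturbations is
developed in \cite{EMP}. We know of no earlier estimate of the order of $N_\delta$, or
of the distance in (iii). Ideas borrowed for the proofs are credited where they are
used.

The paper is organized as follows. Section \ref{sec:loops} gives a criterion for
persistence and a procedure for removing degeneracies. Section \ref{sec:worst}
contains the example and the proof of (i). Statements (ii) and (iii) are proved in
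Section \ref{sec:gauss}.

\section{Loops, cancellation of degeneracies, a general estimate.}\label{sec:loops}

As in \cite{DPP}, we represent $A$ by a real symmetric matrix $M$ of size $2n$:
\[
M=\bmat{\Real A&\Img A\\ \Img A&-\Real A},\qquad J=\bmat{0&-I\\ I&0}.
\]
The map $A\mapsto M$ preserves the spectral norm. Its image consists of the symmetric
matrices that anticommute with $J$, and we identify $A$ with $M$. The eigenvalues
$\lambda_1\ge\dots\ge\lambda_{2n}$ of $M$ are the numbers $\pm\sigma_j$, and $J$
exchanges the eigenspaces of opposite eigenvalues. We write $w_a$ for orthonormal
eigenvectors. A column $u$ of a Takagi factor gives the eigenvector
$(\Real u,\Img u)$. If $Z$ is symmetric and supported on a subspace $\Pi$ with
$J\Pi\perp\Pi$, then $\widehat Z=Z+JZJ$ anticommutes with $J$, is supported on
$\Pi\oplus J\Pi$, and has the same norm as $Z$.

For each \emph{level} $j=1,\dots,n$ we have the gap
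$\gamma_j=\lambda_j-\lambda_{j+1}$, whose zeros are the degeneracies of level $j$.
These are coalescings if $j<n$, and losses of rank if $j=n$. Two levels are
\emph{adjacent} if they differ by one. Where the gaps adjacent to $j$ are positive,
$\Pi_j=\operatorname{span}(w_j,w_{j+1})$ is a plane bundle as smooth as $A$. Let $F_j$
be the bundle of traceless symmetric operators on $\Pi_j$. It has rank two, the
spectral norm is Euclidean on it, and it is orientable along a loop exactly when
$\Pi_j$ is. The traceless part of $M|_{\Pi_j}$ is a section $Z_j$ of $F_j$, with
$\|Z_j\|=\gamma_j/2$.

We call a smooth ($C^\infty$) function \emph{generic} if it has no degeneracy on
$\partial\Omega$ and, at each degenerate point, exactly one $\gamma_j$ vanishes and
$Z_j$ has a nondegenerate zero. There are then finitely many such points. The
dimension count of \cite[Theorem 2.1]{DPP} gives codimension at least four when two
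gaps vanish. Hence, by parametric transversality, adding almost any constant matrix to
a smooth function makes it generic, and a Gaussian function is almost surely generic.

The lower bounds rest on a quantitative form of the sign change principle of
\cite{LH} and \cite[Theorem 2.6]{DPP}. Let $\Gamma$ be a smooth simple closed curve
and $\mu,\eta>0$. We say that $A$ is \emph{$(\mu,\eta)$-twisted} on $\Gamma$ if, along
$\Gamma$, no eigenvalue of $M$ lies in $(\mu-\eta,\mu+\eta)$, and the eigenvectors with
eigenvalues above $\mu$ span a nonorientable bundle of some rank $j<n$. Rank and
orientability are preserved by any homotopy of $M|_\Gamma$ during which $\mu$ is never
an eigenvalue.

\begin{lem}\label{twist}
Let $A$ be $(\mu,\eta)$-twisted on $\Gamma$, with rank $j$, and let
$\|B-A\|_\infty<\eta$. Then $\sigma_j(B)=\sigma_{j+1}(B)$ at some point inside
$\Gamma$. Moreover, $B$ has no continuous Takagi factorization, even if the entries of
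$S$ are allowed to be unordered.
\end{lem}
\begin{proof}
The linear homotopy from $A$ to $B$ shows that the first $j$ eigenvectors of $B$ span
a nonorientable bundle on $\Gamma$. If $\gamma_j(B)>0$ inside $\Gamma$, this bundle
would extend to a disc, and so be trivial. In a continuous factorization, the set of
$k$ with $S_{kk}>\mu$ would be constant along $\Gamma$, and the corresponding columns
of $U$ would trivialize the bundle.
\end{proof}

We turn to the removal of degeneracies. To \emph{modify level $j$} means to replace
$Z_j$ by another section $\widetilde Z$. For $j<n$ we do this by adding $\widehat Z$
to $M$, where $Z=\widetilde Z-Z_j$. For $j=n$ we add $Z$ itself, which already
anticommutes with $J$, since $J$ rotates $\Pi_n$ by a right angle. As long as the order
of the eigenvalues is kept, this changes neither $\Pi_j$ nor the planes and sections
of levels at distance two or more from $j$. Modifications of distinct levels of the
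same parity act on orthogonal subspaces, so the norm of their sum is the largest of
their norms.

\begin{lem}\label{cancel}
Let $A$ be generic and $1\le j\le n$. Let $D$ be a connected, relatively open subset
of $\Omega$ that contains no degeneracy of another level, and suppose
$\gamma_j\le\beta$ on $D$. By modifying level $j$ on a compact subset of $D$, we can
obtain a generic $B$ with $\|B-A\|_\infty\le\beta$, with singular values arbitrarily
close to those of $A$, and with no new degeneracy, so that the number of degeneracies
left in $D$ is
\begin{itemize}
\item[(a)] zero, if $D$ meets $\partial\Omega$;
\item[(b)] at most one, if $F_j$ is not orientable over $D$;
\item[(c)] at most $|q|$, if $F_j$ is oriented over $D$ and $q$ is the sum of the
indices of the zeros of $Z_j$ in $D$.
\end{itemize}
\end{lem}
\begin{proof}
We use Hopf's cancellation of zeros, keeping track of norms. Consider an embedded arc
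in $D$ that joins a zero of $Z_j$ to $\partial\Omega$, or joins two zeros whose indices
are opposite in a trivialization along the arc. Suppose it meets no other zero. On a
thin neighborhood of the arc, regard $Z_j$ as a complex valued function. Near the
relative boundary of this neighborhood, $Z_j$ has a smooth single valued argument,
which we extend to a smooth function $\vartheta$ inside.

Replace $Z_j$ by $ae^{i\vartheta}$, where $a$ is smooth and positive, equals $|Z_j|$
outside tiny discs around the zeros concerned, and is tiny in those discs. These zeros
disappear. The singular values change only in the tiny discs, where the other gaps are
bounded below, so no degeneracy is created.

Repeating this step gives (a) and (c). In case (b), take a simple closed curve along
which $F_j$ is not orientable. Move it by an isotopy so that it passes through two
given zeros and avoids the others. Its two halves assign opposite relative signs to
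the two indices, so one of them is an admissible arc.

After any number of steps, the final section has the same norm as $Z_j$, except in
tiny discs where both are tiny. The total change is therefore at most $\beta$.
\end{proof}

\begin{cor}\label{remove}
Let $A$ be generic, with $\gamma_j<\delta$ on $\Omega$ for $j=1,\dots,n$. Then there
is a smooth $B$ with $\|B-A\|_\infty\le2\delta$ that has distinct positive singular
values and a smooth Takagi factorization on $\Omega$.
\end{cor}
\begin{proof}
Use Lemma \ref{cancel}(a) on $\Omega$, with the degeneracies of the other levels
deleted, first for all odd levels and then for all even levels. The eigenlines of the
resulting function are smooth, and they are trivial because $\Omega$ is contractible.
\end{proof}

In general, we can bound what remains by an integral involving only the singular
values next to a wide gap. Given $\delta>0$, let $X(p)$ be the set of $a\le n$ such
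that $\gamma_k(p)>\delta/2$ for some level $k$ with $|k-a|\le1$. Away from the
degeneracies, put
\[
Q_a=\sum_{b=1}^{2n}\frac{\delta^2\,|w_b^T(\nabla M)w_a|^2}
{(\lambda_a-\lambda_b)^2+\delta^2}.
\]
The term $b=a$ shows that $|\nabla\lambda_a|^2\le Q_a$. We will use Morrey's inequality
for a Lipschitz function $f$ on a disc $\Delta$ of radius $r$:
\begin{equation}\label{morrey}
(\osc_\Delta f)^4\le Cr^2\int_\Delta|\nabla f|^4 .
\end{equation}

\begin{thm}\label{general}
For every generic $A$ and every $\delta>0$,
\[
\Ng_{5\delta}(A)\le\frac C{\delta^2}\int_\Omega\sum_{a\in X(p)}(1+Q_a^2)\,dp .
\]
\end{thm}
\begin{proof}
For each $j<n$, consider the connected components $D$ of $\{\gamma_j<\delta\}$ that
contain a zero of $\gamma_j$. Call $D$ \emph{interior} if it misses $\partial\Omega$.
Call an interior component \emph{crowded} if an adjacent gap is less than $\delta$
somewhere in it, and \emph{isolated} otherwise. These sets are defined by $A$ and stay
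fixed during the construction.

\smallskip\noindent\emph{Step 1: auxiliary degeneracies.}
In each crowded component, of level $j$ say, choose a closed disc without degeneracies
on which $\gamma_{j'}<\delta$ for an adjacent level $j'$. Take all these discs disjoint.
On the disc, regard $Z_{j'}$ as complex valued and multiply it by a smooth function
$\psi$ such that $|\psi|\le1$, $\psi=1$ near the boundary, and $\psi$ has exactly two
zeros, both nondegenerate.

This changes $A$ by less than $\delta$. It moves $\lambda_{j'}$ and $\lambda_{j'+1}$
toward their mean, so no other gap decreases, and each of
$\gamma_1,\dots,\gamma_{n-1}$ increases by less than $\delta/2$. The function stays
generic and acquires two \emph{auxiliary} degeneracies. Around either of them, exactly
one of $w_j,w_{j+1}$ changes sign, so $F_j$ is not orientable there. This reversal of
the index by a degeneracy of an adjacent level is known in band theory \cite{APY,BWS}.

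\smallskip\noindent\emph{Step 2: cancellation.}
Delete from each $D$ the auxiliary points and the degeneracies of other levels. Apply
Lemma \ref{cancel} to what is left, with $\beta=2\delta$, first for all odd levels and
then for all even levels. We obtain a generic $B$ with $\|B-A\|_\infty<5\delta$.

Apart from auxiliary points, nothing is left in a component meeting $\partial\Omega$,
and at most one zero is left in a crowded component. An isolated component $D$ of level
$j$ meets no modification of an adjacent level, and no auxiliary modification of level
$j$. Its section $Z_j$ is therefore still that of $A$ when its turn comes. Let $q_D$ be
the sum of the indices of $Z_j$ in $D$ if $F_j$ is orientable over $D$, and $q_D=0$
otherwise. Then
\begin{equation}\label{left}
N(B)\le3\,\#\{\text{interior components}\}+\sum_{D\text{ isolated}}|q_D| .
\end{equation}
In the remaining steps, all quantities refer to $A$.

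\smallskip\noindent\emph{Step 3: the number of components.}
Let $D$ be interior and $p_0\in D$ a zero of $\gamma_j$. Let $p_1$ be a point of
$\partial D$ nearest to $p_0$, so that $\gamma_j(p_1)=\delta$. Let $\Delta\subset D$ be
the open disc of radius $\min(\delta,|p_1-p_0|)$ that is centered on the segment
$[p_0,p_1]$ and has $p_1$ on its boundary. If $\gamma_j>\delta/2$ throughout $\Delta$,
the radius is $\delta$. If not, $(\gamma_j-\delta/2)_+$ has oscillation $\delta/2$ on
$\Delta$, and we use \eqref{morrey}. In both cases
\[
c\,\delta^2\le\int_{D\cap\{\gamma_j>\delta/2\}}(1+|\nabla\gamma_j|^4)
\le C\int_{D\cap\{\gamma_j>\delta/2\}}(1+Q_j^2+Q_{j+1}^2),
\]
and $j,j+1\in X(p)$ on the domain of integration.

\smallskip\noindent\emph{Step 4: the indices.}
Let $D$ be isolated, with $\Pi_j$ oriented over $D$. We compute $q_D$ as a relative
Euler number, as in \cite{BWS}. Away from the zeros of $Z_j$, a positively oriented pair
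$(w_j,w_{j+1})$ is determined up to a common sign. So the form
$\alpha=w_{j+1}^Tdw_j$ is well defined, and
\[
\alpha=\frac{w_{j+1}^T(dM)w_j}{\gamma_j},\qquad
d\alpha=\sum_{b\ne j,j+1}
\frac{w_b^T(dM)w_{j+1}\wedge w_b^T(dM)w_j}
{(\lambda_{j+1}-\lambda_b)(\lambda_j-\lambda_b)} .
\]
The integral of $\alpha$ over a shrinking circle around a zero tends to $\pi$ times the
index. Let $\chi$ be a smooth function of $\gamma_j$ with values in $[0,1]$, equal to
$1$ for $\gamma_j\le\delta/2$ and to $0$ for $\gamma_j\ge3\delta/4$, with derivative
bounded by $C/\delta$. Its restriction to $D$ has compact support. Each factor in the
denominators of $d\alpha$ has modulus at least $\delta$, so Stokes' theorem gives
\[
\pi|q_D|=\Big|\int_D(d\chi\wedge\alpha+\chi\,d\alpha)\Big|
\le\frac C{\delta^2}\int_D(Q_j+Q_{j+1}).
\]
Here again $j,j+1\in X(p)$, because $\gamma_{j+1}\ge\delta$ on $D$.

Components of the same level are disjoint. Summing the bounds of Steps 3 and 4 and
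inserting them in \eqref{left} finishes the proof.
\end{proof}

\section{Worst case. An extremal example.}\label{sec:worst}

A diagonal matrix with three equal entries keeps a double eigenvalue under a rank one
update. A similar use of triple coincidences underlies the count in \cite{San}. We need
many such coincidences together with a uniform bound on their stability, and we get
both by placing the diagonal entries in three arithmetic progressions.

Let $m\ge2$. For $(\xi,\zeta)\in[0,m]^2$, let $\Lambda(\xi,\zeta)$ be the diagonal
matrix with entries
\[
7m+l+\xi,\qquad 7m+l+\zeta,\qquad 7m+l-\xi-\zeta\qquad(l\in\mathbb Z,\ |l|\le4m).
\]
With $e=(1,\dots,1)^T$, put $H=\Lambda+ee^T$. This matrix has size $3(8m+1)\le27m$. It
is real and positive definite, so its singular values are its eigenvalues.

\begin{lem}\label{example}
Let $B$ be a function on $[0,m]^2$ with $\|B-H\|<1/800$ everywhere. Then $B$ has at
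least $(m-1)^3$ coalescings. The same holds if $H$ is bordered by zero rows and columns.
\end{lem}
\begin{proof}
Fix $a,b,k\in\{1,\dots,m-1\}$ and put $\mu=7m+k$. Near $(a,b)$, three diagonal entries
are $\mu+t_1,\mu+t_2,\mu+t_3$, where $t_1=\xi-a$, $t_2=\zeta-b$ and $t_3=-t_1-t_2$.
Write $|t|$ for the Euclidean norm of $t\in\R^3$, and let $|t|,|u|\le1/4$. Dividing
$\det(H-\mu-u)$ by the nonzero factors $d-\mu-u$, where $d$ runs over the other
diagonal entries of $\Lambda$, we obtain
\begin{equation}\label{secular}
3u^2-\tfrac12|t|^2+g\prod_{i=1}^3(t_i-u),\qquad g=1+\sum_d\frac1{d-\mu-u}.
\end{equation}
Each progression contributes to $g$ a sum of $8m$ terms $1/(l+h)$, with $|h|\le1/2$
fixed and $l$ running over distinct nonzero integers that include $\pm1,\dots,\pm m$.
Pairing $l$ with $-l$ bounds the sum of these $2m$ terms by $2$ in modulus. The other
$6m$ terms contribute at most $6$. Hence $|g|\le25$, whatever $m$ is.

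If $0<|t|\le1/200$ and $|u|\le|t|/4$, the modulus of \eqref{secular} is at least
$\frac5{16}|t|^2-25(\frac54|t|)^3>0$. So, for $0<r\le1/200$, no eigenvalue comes within
$r/4$ of $\mu$ on the ellipse $|t|=r$. The rank and orientability of the bundle above
$\mu$ do not depend on $r$, and we find them by letting $r\to0$.

At $t=0$, \eqref{secular} shows that $\mu$ has multiplicity exactly two. Its eigenspace
consists of the vectors with zero sum supported on the three distinguished coordinates.
The compression of $\diag(t)$ to this plane is traceless and vanishes only for $t=0$. It
therefore winds once as $t$ describes the ellipse, and its positive eigenline is
nonorientable. The eigenvalues that exceed $\mu$ at $t=0$ contribute a bundle that
extends over the center.

By first order perturbation theory, $H$ is thus $(\mu,1/800)$-twisted on the ellipse
$|t|=1/200$. The rank is one plus the number of eigenvalues of $H(a,b)$ above $\mu$, so
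different $k$ give different ranks. The ellipses for different $(a,b)$ enclose disjoint
regions, and Lemma \ref{twist} gives the result.
\end{proof}

\begin{thm}\label{worst}
Let $\mathcal L_n$ be the set of smooth $n\times n$ functions with
$\|A\|,\|A_x\|,\|A_y\|\le1$ on $\Omega$. For $n\ge2$ and $0<\delta\le10^{-6}$,
\[
c\,\delta^{-2}\min(n,\delta^{-1})\le\max_{A\in\mathcal L_n}N_\delta(A)
\le\max_{A\in\mathcal L_n}\Ng_\delta(A)\le C\,\delta^{-2}\min(n,\delta^{-1}).
\]
If $n\ge1/\delta$, the lower bound holds for a function of the form \eqref{trig}.
\end{thm}
\begin{proof}
For the upper bound, make $A$ generic by adding a constant matrix of norm less than
$\delta/6$, and apply Theorem \ref{general} with $\delta/6$. We have
$Q_a\le\|A_x\|^2+\|A_y\|^2\le2$. Also $\sum_{j\le n}\gamma_j\le2\sigma_1\le4$, so
$\#X(p)\le\min(n,C/\delta)$.

For the lower bound, suppose first that $n\ge54$. Set
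\[
m=\lfloor\min(n/27,\,10^{-5}/\delta)\rfloor\ge2,\qquad
\kappa=\lfloor10^{-5}/(m\delta)\rfloor\ge1 .
\]
Border $H$ with zeros to size $n$, and define
\[
A^0(x,y)=\frac1{40m}\big(H(0,0)\cos x+mH_\xi\sin x+mH_\zeta\sin y\big).
\]
Since $\|H(0,0)\|\le38m$ and $\|H_\xi\|=\|H_\zeta\|=1$, this function and its first
derivatives are bounded by $1$ on $\R^2$.

The substitution $\xi=m\tan x$, $\zeta=m\sin y/\cos x$ identifies $[0,m]^2$
homeomorphically with a subset of $[0,\pi/4]\times[0,\pi/2]$. On this subset
$A^0=H(\xi,\zeta)\cos x/(40m)$. By Lemma \ref{example}, every function within
$10^{-5}/m$ of $A^0$ has at least $(m-1)^3$ coalescings there.

The function $A(p)=A^0(\kappa p)/\kappa$ belongs to $\mathcal L_n$, and $\Omega$
contains at least $\kappa^2/2$ disjoint copies of that subset. Hence
$N_\delta(A)\ge\kappa^2(m-1)^3/2\ge cm\delta^{-2}$. If $n\ge1/\delta$, then $\kappa=1$
and $A$ has the form \eqref{trig}.

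For $2\le n<54$, take $\kappa=\lfloor1/(8\delta)\rfloor$ and border with zeros the
function
\[
\frac1{4\kappa}\bmat{2+\sin\kappa x&\sin\kappa y\\ \sin\kappa y&2-\sin\kappa x}.
\]
It is $(\frac1{2\kappa},\frac1{8\kappa})$-twisted on the circle of radius $1/\kappa$
around each of the $(2\kappa-1)(\kappa-1)$ interior common zeros of the two sines.
\end{proof}

\begin{rem}
Losses of rank have the same codimension as coalescings, but their number in a generic
approximation admits no bound independent of $n$. Take
$A=\frac1{10}(x-\pi+i(y-\frac\pi2))I$. If $\|B-A\|_\infty<1/10$, then $\det B$ winds $n$
times along $\partial\Omega$, and each generic loss of rank contributes $\pm1$ to this
winding number.
\end{rem}

\section{Gaussian functions.}\label{sec:gauss}

In the lemmas and proofs of this section, $n$ is large and $A$ denotes the Gaussian
function \eqref{trig} divided by $\sqrt2$. The division only affects constants. For each
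$p$, the matrices $A(p)$, $\sqrt2A_x(p)$ and $\sqrt2A_y(p)$ are then independent samples
from $\mathcal G$.

\subsection{Estimates for the spectrum and the resolvent.}
The classical Jacobian of the Takagi factorization, which can be read from
\cite[Theorem 3.1]{DPP}, gives the singular values of $A(p)$ the density
\begin{equation}\label{density}
\text{const}\cdot\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_ie^{-\sigma_i^2/2}.
\end{equation}
This is also the density for a real $n\times(n+1)$ matrix with independent standard
normal entries. For that matrix and $0<\epsilon\le1$, \cite[Theorem 2]{LR} states that
$\sigma_1^2\ge(\sqrt n+\sqrt{n+1})^2(1+\epsilon)$ has probability at most
$Ce^{-cn\epsilon^{3/2}}$. Using Gaussian concentration for larger deviations, we get
\begin{equation}\label{top}
\Prob\big(\sigma_1\ge2\sqrt n+tn^{-1/6}\big)\le Ce^{-ct^{3/2}},\qquad t\ge0 .
\end{equation}

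For $z=E+i\eta$ with $\eta>0$, let $s(z)=\tr(M-z)^{-1}$ and
\[
\nu(E,\eta)=\eta\Img s(z)=\sum_a\frac{\eta^2}{(\lambda_a-E)^2+\eta^2}.
\]
This quantity increases with $\eta$. For $L\ge1$ and $|E'-E|\le L\eta$, comparing terms
gives
\begin{equation}\label{compare}
\#\{a:|\lambda_a-E|\le L\eta\}\le2L^2\nu(E,\eta),\qquad
\nu(E',\eta)\le3L^2\nu(E,\eta).
\end{equation}

Now let $-1\le E\le2\sqrt n$ and $\eta\le1$. Let $\omega$ be the square root of
$z^2-4n$ with positive imaginary part. Since $\Real\omega^2<0$, we have
$\Img\omega\ge|\omega|/\sqrt2$, and so
\begin{equation}\label{nubar}
\bar\nu(E,\eta):=\eta\Img(\omega-z)\asymp\eta|\omega|
\asymp\eta\,n^{1/4}(2\sqrt n-E+\eta)^{1/2}.
\end{equation}
The next lemma adapts to \eqref{density} the loop equation argument of Bourgade, Mody
and Pain \cite{BMP}.

\begin{lem}\label{local}
Fix $p$, $-1\le E\le2\sqrt n$ and $0<\eta\le1$.
\begin{itemize}
\item[(a)] For $t\ge0$, $\Prob(\eta|s(z)+z-\omega|>t)\le Ce^{-ct^2}$. In particular,
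$\Prob(|\nu-\bar\nu|>t)\le Ce^{-ct^2}$.
\item[(b)] The probability that $M(p)$ has no eigenvalue in $(E-\eta,E+\eta)$ is at most
$C\exp(-c\,\bar\nu(E,\eta)^2)$.
\end{itemize}
\end{lem}
\begin{proof}
Put $\varphi=s+z$ and $P=\varphi^2-\omega^2=s^2+2zs+4n$. Let
$r_i=(\sigma_i^2-z^2)^{-1}$ and $f_i=2\sigma_ir_i$, and write $\partial_i$ for
$\partial/\partial\sigma_i$. Then $s=2z\sum r_i$, and
\begin{gather*}
\partial_if_i+\frac{f_i}{\sigma_i}=-4z^2r_i^2,\qquad \sum_i\sigma_if_i=2n+zs,\\
\sum_{i\ne j}\frac{2\sigma_if_i}{\sigma_i^2-\sigma_j^2}=-\frac{s^2}2+2z^2\sum_ir_i^2 .
\end{gather*}
The density \eqref{density} vanishes on the boundary of the set
$\sigma_1>\dots>\sigma_n>0$. Integrating by parts, with $F=P^{q-1}\bar P^q$ and $q\ge1$
an integer, we find
\[
\E\Big[\Big(P+4z^2\sum_ir_i^2\Big)F\Big]=2\,\E\sum_if_i\,\partial_iF .
\]
We have $|f_i|\le2/\eta$ and $\sum_a|\lambda_a-z|^{-2}=\Img s/\eta\le|\varphi|/\eta$.
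The latter gives $\sum|2zr_i|^2\le2|\varphi|/\eta$ and
$\sum|\partial_is|\le|\varphi|/\eta$. Since $\partial_iP=2\varphi\,\partial_is$,
\[
\E|P|^{2q}\le\frac2\eta\,\E\big[|\varphi||P|^{2q-1}\big]
+\frac{16q}{\eta^2}\,\E\big[|\varphi|^2|P|^{2q-2}\big].
\]
By H\"older's inequality, $\|P\|_{L^{2q}}\le C\sqrt q\,\|\varphi\|_{L^{2q}}/\eta$.

On the other hand, $|\varphi+\omega|\ge\Img\omega\ge c|\omega|$, and hence
$|\varphi+\omega|\ge c(|\omega|+|\varphi-\omega|)$. Writing
$d=\|\varphi-\omega\|_{L^{2q}}$, we obtain
\[
c\,d\,(|\omega|+d)\le\|P\|_{L^{2q}}\le C\sqrt q\,(|\omega|+d)/\eta .
\]
So $\eta d\le C\sqrt q$ for all $q$, which proves (a).

If the interval in (b) is free of eigenvalues, then
$\nu(E,\theta\eta)\le2\theta^2\nu(E,\eta)$ for $0<\theta<1$. But \eqref{nubar} gives
$\bar\nu(E,\theta\eta)\ge c\,\theta^{3/2}\bar\nu(E,\eta)$. For a small fixed $\theta$,
this forces $|\nu-\bar\nu|\ge c\,\bar\nu(E,\eta)$ at one of the two scales, and (a)
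applies.
\end{proof}

\begin{lem}\label{oscill}
Let $0\le E\le2\sqrt n$, $0<\eta\le1$ and $|\mu-E|\le3\eta$. Put
$R(p)=(M(p)-\mu-i\eta)^{-1}$. For each $p_0$ and $r>0$ there is a random variable $\Xi$
with $\E\,\Xi^4\le1$ such that
\[
\max_{|p-p_0|\le2r}\|R(p)-R(p_0)\|\le Cr\eta^{-2}\big(\bar\nu(E,\eta)^{1/2}+\Xi\big).
\]
\end{lem}
\begin{proof}
Let $G$ have independent standard normal entries, and let $K,K'$ be fixed real matrices.
Chevet's inequality and Gaussian concentration (see \cite{Ver}) give
\[
\|KGK'\|\le C(\|K\|\|K'\|_F+\|K\|_F\|K'\|)+\|K\|\|K'\|\,g,\qquad\E g^4\le C .
\]
The matrix $M_x$ is independent of $M$ and is distributed as a constant multiple of
$G+G^T+J(G+G^T)J$. Moreover $\|R_x\|=\|\,|R|M_x|R|\,\|$, where $|R|=(R^*R)^{1/2}$ is
real, $\|R\|\le1/\eta$ and $\|R\|_F^2=\nu(\mu,\eta)/\eta^2$. The same holds with $y$ in
place of $x$. By \eqref{compare} and Lemma \ref{local}(a),
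\[
\|R_x(p)\|+\|R_y(p)\|\le C\eta^{-2}\big(\bar\nu(E,\eta)^{1/2}+\Xi(p)\big),
\qquad\E\,\Xi(p)^4\le1 .
\]
Apply \eqref{morrey} to $p\mapsto\|R(p)-R(p_0)\|$, and let $\Xi^4$ be the average of
$\Xi(p)^4$ over the disc.
\end{proof}

\subsection{Inserting a conical intersection.}
We produce twisted loops by translating the Gaussian measure, in the spirit of the
barrier method of \cite{NS}.

Fix $p_0=(x_0,y_0)$ and $0<r\le1/2$ such that the disc $|p-p_0|\le2r$ lies in $\Omega$.
Let $\Gamma$ be the curve $\sin^2(x-x_0)+\sin^2(y-y_0)=r^2$ in this disc. Fix $\eta>0$,
$\rho>2\eta$ and $\mu>2\rho$, and put $v=\rho/r$, $z=\mu+i\eta$ and $R=(M-z)^{-1}$.

Let $\lambda,\lambda'$ be the two singular values of $A(p_0)$ nearest to $\mu$. Let
$w,w'$ be corresponding unit eigenvectors of $M(p_0)$, chosen as measurable functions of
$A(p_0)$. Define $TA=A+V$, where $V=\widehat Z$ and
\[
Z(p)=v\sin(x-x_0)\,(ww^T-w'w'^T)+v\sin(y-y_0)\,(ww'^T+w'w^T).
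\]
We call $A$ \emph{good} if
\begin{itemize}
\item[(G1)] both $|\lambda-\mu|$ and $|\lambda'-\mu|$ lie in $[2\eta,\rho-2\eta]$;
\item[(G2)] $\|R(p)-R(p_0)\|\le\eta^2/(14\rho^3)$ whenever $|p-p_0|\le2r$.
\end{itemize}

\begin{lem}\label{plant}
\textup{(a)} For every event $\mathcal S$, we have
$\Prob(T\mathcal S)\ge e^{-8v^2}\Prob(\mathcal S)^2$.

\textup{(b)} If $A$ is good, then $TA$ is $(\mu,\eta)$-twisted on $\Gamma$, and at each
point of $\Gamma$ the matrix $M+V$ has an eigenvalue within $3\rho$ of $\mu$.
\end{lem}
\begin{proof}
Expand $\sqrt2A$ in the sines and cosines of $x-x_0$ and $y-y_0$. The four coefficients
are again independent samples from $\mathcal G$. The map $T$ fixes the cosine
coefficients, which determine $A(p_0)$. It translates each sine coefficient by a complex
symmetric matrix of Frobenius norm $2v$ that depends only on $A(p_0)$. Thus $T$ is
invertible, and the law of $TA$ has a density with second moment $e^{8v^2}$ relative to
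the law of $A$. The Cauchy--Schwarz inequality gives (a).

For (b), first consider $M(p_0)+V(p)$ with $p\in\Gamma$. On
$\operatorname{span}(w,w')$, the matrix $Z(p)$ has eigenvalues $\pm\rho$ and a
nonorientable positive eigenline. By (G1), the corresponding block of $M(p_0)+V(p)$
differs from $\mu+Z(p)$ by at most $\rho-2\eta$. It therefore has one eigenvalue on each
side of $\mu$, at a distance in $[2\eta,2\rho-2\eta]$, and its upper eigenline is
nonorientable. Both eigenvalues are positive. The other singular values and their
eigenvectors are those of $A(p_0)$. So $M(p_0)+V$ is $(\mu,2\eta)$-twisted on $\Gamma$.

Now let $p'$ move along the segment from $p_0$ to $p$. With $V=V(p)$, put
$\widetilde R(p')=(M(p')+V-z)^{-1}$. We have just seen that
$1/(2\rho)\le\|\widetilde R(p_0)\|\le1/(\sqrt5\,\eta)$. Furthermore
\[
\widetilde R(p')-\widetilde R(p_0)
=\big(I-\widetilde R(p')V\big)\big(R(p')-R(p_0)\big)\big(I-V\widetilde R(p_0)\big).
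\]
By (G2), this difference has norm at most
$(1+\rho/\eta)^2\eta^2/(14\rho^3)\le1/(6\rho)$. Hence
$1/(3\rho)\le\|\widetilde R(p')\|<1/(\sqrt2\,\eta)$. The distance from $\mu$ to the
spectrum thus stays between $\eta$ and $3\rho$ throughout a homotopy from $M(p_0)+V$ to
$M+V$ on $\Gamma$.
\end{proof}

\subsection{The power law for persistent coalescings.}

\begin{thm}\label{power}
There are absolute constants $c_0,c,C>0$ such that, for the Gaussian function
\eqref{trig} and $n^{-1/2}\le\delta\le c_0n^{-1/6}$,
\[
c\,n^{-1/2}\delta^{-5}\le\E N_\delta(A)\le\E\Ng_\delta(A)\le C\,n^{-1/2}\delta^{-5}.
\]
\end{thm}
\begin{proof}
By taking $c_0$ small, we may assume that $n$ is large.

\smallskip\noindent\underline{Upper bound}:
Let $0<\delta\le n^{-1/6}$ and $K=n^{-1/2}\delta^{-3}\ge1$. Given $A(p)$, the components
of $w_b^T(\nabla M)w_a$ are centered Gaussians of variance at most one. By Minkowski's
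inequality, $\E[1+Q_a^2\mid A(p)]\le C\nu(\sigma_a,\delta)^2$. In view of Theorem
\ref{general}, it suffices to show that
\begin{equation}\label{goal}
\E\sum_{a\in X(p)}\nu(\sigma_a,\delta)^2\le CK .
\end{equation}

Consider first the indices with $\sigma_a>2\sqrt n-\delta$. Put
$L=1+n^{1/6}(\sigma_1-2\sqrt n)_+$. By \eqref{compare}, they contribute at most
$CL^6\nu(2\sqrt n,n^{-1/6})^3$. This has bounded mean by \eqref{top} and Lemma
\ref{local}(a).

For any other $a\in X(p)$, the interval $[\sigma_a-\delta,\sigma_a+\delta]$ contains an
open interval of length $\delta/2$ free of eigenvalues. So there is a point
$E_k=2\sqrt n-k\delta/8\ge-1$, with $k\ge0$ an integer, such that
$|E_k-\sigma_a|\le\delta$ and $(E_k-\delta/8,E_k+\delta/8)$ is free of eigenvalues. By
\eqref{compare}, the indices assigned to $E_k$ contribute at most $C\nu(E_k,\delta)^3$.
By \eqref{nubar},
\[
\bar\nu(E_k,\delta)^2\asymp\bar\nu(E_k,\delta/8)^2\asymp(k+1)/K .
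\]
Lemma \ref{local} and the Cauchy--Schwarz inequality now bound the total mean by
\[
C\sum_{k\ge0}\Big(1+\frac{k+1}K\Big)^{3/2}e^{-c(k+1)/K}\le CK ,
\]
which proves \eqref{goal}.

\smallskip\noindent\underline{Lower bound}:
Let $n^{-1/2}\le\ell\le n^{-1/6}$ and $\kappa=n^{-1/2}\ell^{-2}$, so that
$\ell\le\kappa\le\sqrt n$. Put $I=[2\sqrt n-\kappa,2\sqrt n-\kappa/2]$. Then
$\bar\nu(E,\ell)\asymp1$ for $E\in I$. We choose three absolute constants in turn.

First, by Lemma \ref{local}(b), there is $L$ such that, for each $\mu\in I$, both
$(\mu-3L\ell,\mu-L\ell)$ and $(\mu-L\ell,\mu+L\ell)$ contain a singular value of
$A(p_0)$ with probability at least $0.9$.

Second, let $\eta=c_1\ell$ with $c_1\le1/4$. The mean number of eigenvalues within $\ell$
of a point of $I$ is bounded. Averaging over $\mu$, we see that each subinterval of $I$
of length $\ell/2$ contains a $\mu$ for which $(\mu-2\eta,\mu+2\eta)$ contains an
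eigenvalue with probability at most $Cc_1$. Fix $c_1$ so that $Cc_1\le0.1$. Call these
$\mu$ admissible, and put $\rho=3L\ell+2\eta$.

Third, by Lemma \ref{oscill}, condition (G2) holds with probability at least $0.9$ if
$r=c_2\ell$ and $c_2$ is small enough.

For admissible $\mu$, the function $A$ is then good with probability at least $0.7$, and
$v=\rho/r$ is an absolute constant. By Lemma \ref{plant}, the following event has
probability at least $c$: the function $A$ itself is $(\mu,\eta)$-twisted on $\Gamma$,
and along $\Gamma$ it has an eigenvalue within $3\rho$ of $\mu$.

Choose at least $c\ell^{-2}$ disjoint discs of radius $2r$ in $\Omega$, and at least
$c\kappa/\ell$ admissible values of $\mu$ more than $3\rho$ apart. If the event occurs on
one disc for three values $\mu_1<\mu_2<\mu_3$, an eigenvalue lies between $\mu_1$ and
$\mu_3$, so the three ranks are not all equal. By Lemma \ref{twist}, $N_\eta(A)$ is at
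least half the number of events that occur. Therefore
$\E N_{c_1\ell}(A)\ge c\kappa\ell^{-3}=c\,n^{-1/2}\ell^{-5}$. This covers the stated range
of $\delta$ when $c_0\le c_1$.
\end{proof}

\subsection{Distance to a continuous factorization.}
The lower bound below rests on an event that is rare at any given place. We show that it
happens somewhere by comparing insertions made at many different points.

\begin{thm}\label{distance}
Let $A$ be the Gaussian function \eqref{trig} and $\delta_n=n^{-1/6}(\log n)^{2/3}$. With
probability tending to one as $n\to\infty$, both of the following hold.
\begin{itemize}
\item[(a)] Some smooth $B$ with $\|B-A\|_\infty\le C\delta_n$ has distinct positive
singular values and a smooth Takagi factorization on $\Omega$.
\item[(b)] Every $B$ with $\|B-A\|_\infty\le c\delta_n$ has a coalescing in $\Omega$, and
has no continuous Takagi factorization on $\Omega$, ordered or not.
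\end{itemize}
\end{thm}
\begin{proof}
We say that an event is \emph{likely} if its probability tends to one. It is likely that
$A$ has Lipschitz constant at most $C\sqrt n$.

For (a), let $\eta=C_1\delta_n$ with $C_1$ large, and fix $p$. By \eqref{top},
$\sigma_1\le2\sqrt n+\eta$ except with probability at most $n^{-10}$. For
$E\in[0,2\sqrt n]$ we have $\bar\nu(E,\eta)^2\ge c(\log n)^2$. Applying Lemma
\ref{local}(b) at the multiples of $\eta$ in this interval, we find that all the gaps
$\gamma_1,\dots,\gamma_n$ are at most $C\eta$, except with probability at most
$2n^{-10}$. A union bound over a grid of mesh $n^{-2}$ makes this likely on all of
$\Omega$, with a larger $C$. Corollary \ref{remove} gives (a).

For (b), let $t=c_1(\log n)^{2/3}$, and choose
\[
\eta=tn^{-1/6},\qquad\mu=2\sqrt n+3\eta,\qquad\rho=7\eta,\qquad r=c_2\,\eta\,t^{-3/4}.
\]
Put $m=\lfloor n^{1/20}\rfloor$ and $p_i=(1+i/m,1)$ for $i=1,\dots,m$. Let $\Gamma_i$,
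$V_i$ and $T_i$ be the objects of Lemma \ref{plant} at $p_i$.

\smallskip\noindent\emph{Step 1: each insertion works.}
By \eqref{top} and Lemma \ref{local}(b), it is likely that
$2\sqrt n-2\eta\le\sigma_2\le\sigma_1\le2\sqrt n+\eta$ at $p_i$. Then (G1) holds, and
$\lambda,\lambda'$ are the two largest singular values. Since
$\bar\nu(2\sqrt n,\eta)\asymp t^{3/2}\to\infty$, Lemma \ref{oscill} makes (G2) likely if
$c_2$ is a small absolute constant. Thus $A$ is likely to be good at $p_i$, with a
probability that does not depend on $i$. As $v^2=49t^{3/2}/c_2^2$, we can then fix $c_1$
so that
\begin{equation}\label{cost}
e^{8v^2}\le n^{1/40}.
\end{equation}

\smallskip\noindent\emph{Step 2: a resolvent bound on the other loops.}
Let $W_i$ be the matrix with columns $w_1,w_2,Jw_1,Jw_2$, taken at $p_i$. We claim that
the following event is likely:
\begin{equation}\label{far}
\|W_i^TR(p)W_i\|\le n^{-1/4}\qquad\text{for all }k\ne i\text{ and all }p\in\Gamma_k .
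\end{equation}
Fix $i$ and such a $p$. The estimates in this step fail with probability smaller than any
power of $1/n$.

We can write $A(p)=\theta A(p_i)+\tau G$, where $G\in\mathcal G$ is independent of
$A(p_i)$ and $\tau^2=1-\theta^2$. Here $\theta$ is the mean of the cosines of the two
coordinates of $p-p_i$, so $0\le\theta\le1-cm^{-2}$. Condition on $A(p_i)$. Since
$\mathcal G$ is invariant under unitary congruence, we may take $A(p_i)$ diagonal. The
Schur complement formula gives
\[
(W_i^TR(p)W_i)^{-1}=\theta\Sigma+\tau G_0-z-\tau^2Y^TR'Y .
\]
In this formula $\Sigma=\diag(\sigma_1,\sigma_2,-\sigma_1,-\sigma_2)$ is taken at $p_i$,
and $G_0$ is a $4\times4$ centered Gaussian matrix with bounded variances. The matrix
$R'$ is the resolvent of the complementary block of $M(p)$. The columns of $Y$ are
$y_1,y_2,-Jy_1,-Jy_2$, where $J$ now has size $2n-4$, and $y_1,y_2$ are independent
$N(0,\frac12I)$ vectors, independent of $R'$.

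Let $z_0=2\sqrt n+i\eta$. For the matrix $M(p)$, Lemma \ref{local}(a) gives
$|s(z_0)+z_0|\le n^{1/6}\log n$. Comparing terms gives $|s(z)-s(z_0)|\le C\Img s(z_0)$,
and interlacing gives $|\tr R'-s(z)|\le C/\eta$. Hence
\[
|\tr R'+z|\le Cn^{1/6}\log n,\qquad
\|R'\|_F^2=\frac{\Img\tr R'}\eta\le Cn^{1/3}\log n .
\]
Since $R'$ is symmetric, $\tr(R'J)=0$. So the mean of $Y^TR'Y$ with respect to $Y$ is
$\frac12(\tr R')I$. By the Hanson--Wright inequality (see \cite{Ver}), each entry
deviates from its mean by more than $u\|R'\|_F$ with probability at most $Ce^{-cu}$.
Taking $u=(\log n)^2$, we conclude that
\[
(W_i^TR(p)W_i)^{-1}=\theta\Sigma-(1+\theta^2)\sqrt n\,I+O(n^{1/5}).
\]
By \eqref{top}, $\|\Sigma\|\le2\sqrt n+1$. The main term is therefore diagonal, with
entries at most $1-(1-\theta)^2\sqrt n\le-cn^{3/10}$. Thus
$\|W_i^TR(p)W_i\|\le Cn^{-3/10}$. It is likely that $R$ has Lipschitz constant at most
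$C\eta^{-2}\sqrt n\le n$. A union bound over $i$, $k$ and a net of mesh $n^{-2}$ in
$\Gamma_k$ proves the claim.

\smallskip\noindent\emph{Step 3: different insertions give different functions.}
Let $\mathcal S$ be the event that $A$ is not $(\mu,\eta/2)$-twisted on any $\Gamma_k$.
Let $\mathcal S_i$ be the part of $\mathcal S$ where \eqref{far} holds and $A$ is good at
$p_i$. For $A\in\mathcal S_i$, the function $T_iA$ is $(\mu,\eta)$-twisted on $\Gamma_i$.
We show that it is not $(\mu,\eta)$-twisted on any other $\Gamma_k$.

Write $V_i=W_iDW_i^T$, with $\|D\|\le2v\le C\sqrt{\log n}$. On $\Gamma_k$, for
$0\le u\le1$,
\[
(M+uV_i-z)^{-1}-R=-RW_i\,(I+uDW_i^TRW_i)^{-1}\,uD\,W_i^TR .
\]
Since $\|RW_i\|^2=\|\Img(W_i^TRW_i)\|/\eta$, the bound \eqref{far} shows that this
difference has norm at most $4vn^{-1/4}/\eta=o(1/\eta)$. Suppose that $T_iA$ were
$(\mu,\eta)$-twisted on $\Gamma_k$. Then the resolvent would have norm at most
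$(2^{-1/2}+o(1))/\eta$ for every $u$, so the spectrum would stay more than $\eta/2$ away
from $\mu$. Hence $A$ would be $(\mu,\eta/2)$-twisted on $\Gamma_k$, contrary to
$A\in\mathcal S$.

The events $T_i\mathcal S_i$ are therefore disjoint. By Lemma \ref{plant}(a) and
\eqref{cost}, we get $\sum_i\Prob(\mathcal S_i)^2\le n^{1/40}$. Together with Steps 1
and 2, this yields
\[
\Prob(\mathcal S)\le\min_i\Prob(\mathcal S_i)+o(1)\le(n^{1/40}/m)^{1/2}+o(1)\to0 .
\]
Outside $\mathcal S$, Lemma \ref{twist} gives (b).
\end{proof}

\begin{rem}
The losses of rank alone can be removed by a much smaller perturbation. Lemma
\ref{local}(b) at $E=0$ and the union bound used for (a) show that, with probability
tending to one, $\gamma_n\le C\sqrt{(\log n)/n}$ on all of $\Omega$. By Lemma
\ref{cancel}(a), a perturbation of this size then makes $A$ invertible everywhere.
\end{rem}

\section{Conclusions}

We have determined, up to absolute constants, how many coalescings in a two-parameter
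Takagi factorization withstand a perturbation of given uniform size, in two settings. For
smooth functions bounded by $1$ with their first derivatives, the worst case over all
dimensions is of order $\delta^{-3}$ as $\delta\to0$. For the Gaussian functions of
\cite{DPP}, the mean decreases like $n^{-1/2}\delta^{-5}$ as $\delta$ goes from
$n^{-1/2}$ to $cn^{-1/6}$. With probability tending to one, the last coalescing
disappears, and a global smooth factorization becomes possible, when $\delta$ is of order
$n^{-1/6}(\log n)^{2/3}$. The perturbations we construct are smooth but may vary rapidly.
The corresponding questions for norms that control derivatives are not addressed here.

\end{document}
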